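# Exact Approximation Thresholds for Optimization Under First-Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear relaxation of Luedtke's formulation of a first-order stochastic dominance constraint enforces second-order dominance. We ask whether any efficient algorithm can guarantee more. Fix a nonnegative, nonconstant benchmark with finitely many rational values and probabilities, and suppose that some decision dominates it in the first order. We prove that every monotone, weakly closed property of the outcome distribution that is not implied by second-order dominance is NP-hard to achieve. This holds even for long-only portfolios with equally likely scenarios and nonnegative, but not uniformly bounded, returns. Under the Exponential Time Hypothesis the task needs nearly exponential time.

Three consequences follow if P ≠ NP. For linear covering and packing problems with a positive benchmark, Luedtke's order-preserving heuristic has the best polynomial-time approximation ratio, which we give in closed form. The known bicriteria guarantee for chance-constrained covering is optimal. Finally, a continuous, monotone function of the distribution of a capped portfolio return can be maximized to every fixed additive accuracy in polynomial time exactly when it is risk averse.

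**Keywords:** Stochastic Programming, Stochastic Dominance Constraints, Probabilistic Constraints, Approximation Algorithms, Computational Complexity

## 1 Introduction

A stochastic dominance constraint [6] requires the random outcome of a decision to be at least as good as a benchmark. Recall that $W \succeq_{(1)} Y$ if
$$\mathbb P\{W\le\eta\}\le \mathbb P\{Y\le\eta\}\qquad\forall\eta\in\mathbb R,$$
and that $W\succeq_{(2)}Y$ if
$$\mathbb E[(\eta-W)^+]\le \mathbb E[(\eta-Y)^+]\qquad\forall\eta\in\mathbb R.$$
Writing $W(x)=g(x,\xi)$ for the outcome of decision $x$, we study the problem
$$\max_x\{f(x): x\in X,\ W(x)\succeq_{(1)}Y\}.\tag{FSD}$$

Throughout, $X\subseteq\mathbb R^n$ is a polyhedron and $f$ is linear. There are $N$ scenarios $\xi^i$ with probabilities $p_i>0$, each $g(\cdot,\xi^i)$ is affine, and all data are rational. A *benchmark* $Y$ takes rational values $y_1<\dots<y_D$ with rational probabilities $q_k>0$. In a *portfolio instance*, $X$ is the unit simplex, $g(x,\xi)=\xi^\top x$ with $\xi\ge0$, and the scenarios are equally likely. No uniform upper bound is placed on the returns.

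Luedtke [12] gave an integer formulation of FSD whose linear relaxation is exactly the second-order problem. He also gave an *order-preserving heuristic* for rounding a solution of the relaxation. The second-order bound is often good in experiments [12, 19], and a procedure based on the heuristic has worked well for option portfolios [2].

This raises a question: what do the relaxation and the heuristic guarantee, and could stronger cuts, semidefinite relaxations or better rounding guarantee more? We answer it for each fixed nonnegative, nonconstant benchmark.

1. Suppose FSD is feasible. A monotone, weakly closed requirement on the distribution of $W(x)$ either follows from $W(x)\succeq_{(2)}Y$, or is NP-hard to meet even on portfolio instances. In the second case the Exponential Time Hypothesis (ETH) also excludes time $2^{(N+n)^{1-c}}$ for every $c>0$. For comparison, $D^N$ linear programs solve FSD exactly.

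2. For covering problems with $y_1>0$, the order-preserving heuristic has approximation ratio
$$\rho(Y)=\max_{2\le k\le D}\frac{y_k}{\mathbb E[Y\mid Y<y_k]},$$
and every smaller ratio is NP-hard to achieve. We prove the analogous result for packing, and show that the bicriteria guarantee of Xie and Ahmed [22] for chance-constrained covering is optimal unless P = NP.

3. For each continuous, monotone function of the distribution of $\min\{W(x),1\}$, we find the threshold for the additive error with which it can be maximized over portfolios in polynomial time, assuming P ≠ NP. The threshold is zero exactly when the function respects second-order dominance.

All three results rest on a second use for the variables of Luedtke's relaxation. A fractional solution describes a way of splitting an outcome $Z$ into the benchmark $Y$. We turn any such splitting into instances in which it is hard to tell whether $Y$ can be attained or nothing much better than $Z$ can.

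Section 2 reviews the results we use, and Section 3 analyzes the heuristic. Section 4 contains the reduction and the main theorem. Section 5 derives the thresholds, and Section 6 discusses their scope.

## 2 Review of Existing Results

Let $W$ take the value $w_i$ with probability $p_i$, and consider the following constraints on a matrix $\pi\ge0$:
$$\sum_{k}y_k\pi_{ik}\le w_i,\qquad \sum_k\pi_{ik}=1\qquad i=1,\dots,N,\tag{1}$$
$$\sum_i p_i\pi_{ik}=q_k\qquad k=1,\dots,D,\tag{2}$$
$$\sum_i p_i\sum_{j<k}\pi_{ij}\le\sum_{j<k}q_j\qquad k=2,\dots,D.\tag{3}$$
The first part of the next result is a finite form of Strassen's theorem [21].

**Theorem 1** ([12]). *$W\succeq_{(2)}Y$ if and only if (1) and (2) have a nonnegative solution, and also if and only if (1) and (3) have one. Moreover, $W\succeq_{(1)}Y$ if and only if (1) and (3) have a binary solution.*

Setting $w_i=g(x,\xi^i)$ in the binary system gives the formulation cFSD of [12]. We call its linear relaxation *the relaxation*. The use of second-order dominance to bound FSD was proposed in [18].

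Let $Q_Y(\alpha)=\min\{\eta:\mathbb P\{Y\le\eta\}\ge\alpha\}$ for $0<\alpha\le1$. The order-preserving heuristic starts from an optimal solution $x^*$ of the relaxation. It numbers the scenarios so that $g(x^*,\xi^i)$ is nondecreasing in $i$, sets $\alpha_i=p_1+\dots+p_i$, and optimizes $f$ over $X$ subject to
$$g(x,\xi^i)\ge Q_Y(\alpha_i)\qquad i=1,\dots,N.\tag{4}$$
These bounds imply $W(x)\succeq_{(1)}Y$, since $g(x,\xi^i)\le\eta$ is then possible only if $\alpha_i\le\mathbb P\{Y\le\eta\}$.

Two earlier results identify best *convex* approximations. Dentcheva and Ruszczyński [7] showed that in certain cases second-order dominance is the convexification of first-order dominance. Nemirovski and Shapiro [17] showed that conditional value-at-risk is the best of a family of convex conservative approximations of a chance constraint. Neither result limits algorithms that exploit $X$ and $g$ together with the constraint.

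A benchmark with two values already expresses a chance constraint, so FSD is NP-hard [4, 20]. Xie and Ahmed [22] ruled out constant-factor approximation of general chance-constrained programs. For covering problems they gave an algorithm which multiplies the allowed violation probability by $\sigma>1$ and the optimal cost by at most $\sigma/(\sigma-1)$. We know of no earlier hardness result matching this tradeoff, and of no exact threshold for general benchmarks.

We need two tools from complexity theory. A *label cover* instance consists of a bipartite multigraph with sides $U$ and $V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\varphi_e:\Sigma_V\to\Sigma_U$ for each edge $e$. A labeling of the vertices satisfies $e=uv$ if $\varphi_e$ sends the label of $v$ to the label of $u$. The *value* is the largest fraction of edges satisfied by a labeling. The instance is *biregular* if vertices on the same side have equal degrees.

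**Theorem 2** (Moshkovitz and Raz [16]; see also [15]). *For each fixed $\delta>0$, a 3-CNF formula with $L$ clauses can be converted in polynomial time into a biregular label cover instance with $L^{1+o(1)}$ vertices, whose degrees and label set sizes are bounded in terms of $\delta$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

The second tool is the random walk matrix of a power of a constant-degree expander.

**Lemma 3** (see, e.g., [8, Section 2]). *For each $\delta>0$ there is an integer $d$ with the following property. For every finite set $V$, one can construct in polynomial time a symmetric stochastic matrix $H$ indexed by $V$, with entries that are multiples of $1/d$, such that $\operatorname{Var}(Hh)\le\delta\operatorname{Var}(h)$ for all $h\in\mathbb R^V$. Variances refer to the uniform distribution on $V$.*

ETH implies that satisfiability of formulas with $L$ clauses cannot be decided in time $2^{o(L)}$ [11]. We call a problem **hard** if both of the following hold:

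- A polynomial-time algorithm for it would imply P = NP.
- For every $c>0$, an algorithm with running time $2^{(N+n)^{1-c}}$ times a polynomial in the input length would contradict ETH.

## 3 A Guarantee for the Order-Preserving Heuristic

Define the lower tail mean
$$M_Y(\alpha)=\frac1\alpha\int_0^\alpha Q_Y(\beta)\,d\beta,\qquad M_Y(0)=y_1.$$
This function is continuous and nondecreasing. For a second benchmark $T$, consider the condition
$$Q_T(\alpha)\le M_Y(\alpha)\qquad\forall\alpha\in(0,1].\tag{5}$$
Since $Q_T$ is a step function, (5) is equivalent to
$$\eta\le M_Y(\mathbb P\{T<\eta\})\quad\text{for every value }\eta\text{ of }T.\tag{6}$$

The next lemma is a form of the classical Hardy–Littlewood bound for the convex order; see [13]. Similar arguments are used for list scheduling in [10] and for chance constraints in [22].

**Lemma 4.** *Let $Y$ and $T$ be benchmarks, of any sign.*

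*(a) If $W\succeq_{(2)}Y$ and $w_1\le\dots\le w_N$, then $w_i\ge M_Y(\alpha_i)$ for all $i$. In particular, (5) implies $W\succeq_{(1)}T$.*

*(b) If (5) fails, some finitely distributed $Z\succeq_{(2)}Y$ does not dominate $T$ in the first order.*

*Proof.* With $\eta=Q_Y(\alpha_i)$ we have
$$\alpha_i(\eta-w_i)\le\sum_{j\le i}p_j(\eta-w_j)\le\mathbb E[(\eta-W)^+]\le\mathbb E[(\eta-Y)^+]=\alpha_i\big(\eta-M_Y(\alpha_i)\big).$$
Thus $w_i\ge M_Y(\alpha_i)$. Under (5), the bounds (4) then hold with $T$ in place of $Y$, which proves (a).

For (b), suppose $Q_T(\alpha)>M_Y(\alpha)$. Realize $Y$ as the function $Q_Y$ on $(0,1]$, and obtain $Z$ by replacing it with its mean on $(0,\alpha]$. Jensen's inequality gives $Z\succeq_{(2)}Y$, while $Q_Z(\alpha)=M_Y(\alpha)<Q_T(\alpha)$. ∎

For $c\ge0$ and $\xi\ge0$, the covering and packing forms of FSD are
$$\min\{c^\top x: x\ge0,\ \xi^\top x\succeq_{(1)}Y\},\tag{COV}$$
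$$\max\{c^\top x: x\ge0,\ -\xi^\top x\succeq_{(1)}-Y\}.\tag{PACK}$$
Lower and upper dose-volume restrictions in radiation therapy are constraints of these two kinds. The packing counterpart of $\rho(Y)$ is
$$\bar\rho(Y)=\max_{1\le k<D}\frac{\mathbb E[Y\mid Y>y_k]}{y_k}.$$
Both ratios are taken to be infinite when $y_1=0$.

**Theorem 5.** *Let $D\ge2$ and $y_1>0$, and suppose the relaxation has an optimal solution $x^*$. The order-preserving heuristic returns a feasible solution of cost at most $\rho(Y)\,c^\top x^*$ for COV, and of value at least $c^\top x^*/\bar\rho(Y)$ for PACK.*

*Proof.* For $k\ge2$ we have $M_Y(\mathbb P\{Y<y_k\})=\mathbb E[Y\mid Y<y_k]$, and also $\rho(Y)\ge1$. Hence $T=Y/\rho(Y)$ satisfies (6). By Lemma 4(a), $\rho(Y)x^*$ satisfies (4), so the heuristic does at least as well as this point.

For PACK, in the same way, (6) holds for the benchmark $-Y$ and the target $-\bar\rho(Y)Y$. Thus $x^*/\bar\rho(Y)$ satisfies the heuristic's bounds. ∎

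## 4 Hardness of Improving on Second-Order Dominance

Let $r_1,\dots,r_I>0$ be rational probabilities. Let $\pi\ge0$ be a rational matrix with unit row sums such that $\sum_i r_i\pi_{ik}=q_k$ for all $k$. We call the distribution which puts mass $r_i$ at
$$z_i=\sum_k y_k\pi_{ik}$$
a *rational contraction* of $Y$. These are the distributions given by rational solutions of (1) and (2) with equality throughout.

**Theorem 6.** *Fix a nonnegative, nonconstant benchmark $Y$, a rational contraction of $Y$, and $\varepsilon\in(0,1)$. A 3-CNF formula with $L$ clauses can be converted in polynomial time into a portfolio instance with $N+n\le L^{1+o(1)}$, together with a random variable $Z$ on its scenarios that is distributed as the contraction, so that the following hold.*

*(a) If the formula is satisfiable, $W(x)$ has exactly the distribution of $Y$ for some portfolio $x$.*

*(b) If it is unsatisfiable, $\mathbb P\{W(x)>Z+\varepsilon\}\le\varepsilon$ for every portfolio $x$.*

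*(c) If it is unsatisfiable, $\mathbb P\{W(x)<Z-\varepsilon\}\le\varepsilon$ for every portfolio $x$ with $W(x)\le1/\varepsilon$ in all scenarios.*

The construction borrows three ideas: evaluating a random function at a label, as in the long code [3]; pooling several answers to one question, as in Feige's reduction [9]; and bundling vertices along an expander, as in Moshkovitz's fortification [14]. Here the random function is drawn from the rows of $\pi$. A portfolio that encodes consistent labels sees one value of the function and earns $Y$. An inconsistent portfolio averages many values and earns about $Z$.

One difficulty remains. The budget is the only constraint, so a portfolio can also create dispersion by concentrating its weight on a few vertices. We prevent this by mixing scenarios of many scales and applying the pigeonhole principle.

### 4.1 The Instances

After rescaling and decreasing $\varepsilon$, we may assume $y_D=1$. Set
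$$S=\lceil 19/\varepsilon^3\rceil,\qquad \tau_s=S^{2s},\qquad m_s=S^{2s+1},\qquad \delta=\frac1{S\tau_S^2}.$$
Then, for $s=1,\dots,S$,
$$\frac{\tau_s}{m_s}=\frac{m_s}{\tau_{s+1}}=\frac1S,\qquad \delta\tau_s^2\le\frac1S.\tag{7}$$
Take the label cover instance of Theorem 2 for this $\delta$, and the matrix $H$ on $V$ from Lemma 3.

**Assets.** For $t\in V$ let $\Gamma(t)=\{v:H_{tv}>0\}$, a set of at most $d$ vertices. There is one asset $(t,\ell)$ for each $t\in V$ and each map $\ell:\Gamma(t)\to\Sigma_V$.

**Probes.** A *probe* from $u\in U$ chooses a uniformly random edge $e=uv$ at $u$, and then an *endpoint* $t$ with probability $H_{vt}$. By symmetry of $H$, we have $v\in\Gamma(t)$. From each asset $(t,\ell)$ at its endpoint, the probe *reads* the label $\varphi_e(\ell(v))\in\Sigma_U$. If $u$ is uniform, then so are $e$, $v$ and $t$, because the graph is biregular and $H$ is doubly stochastic.

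**Scenarios.** A scenario is generated in three independent steps.

1. Choose a scale $s\in\{1,\dots,S\}$ uniformly.
2. Choose $u\in U$ uniformly, and send $m_S$ independent probes from $u$.
3. Choose $i$ with probability $r_i$ and set $Z=z_i$. Then choose $\theta(b)$ independently for each $b\in\Sigma_U$, equal to $y_k$ with probability $\pi_{ik}$.

Each of the first $m_s$ probes pays $|V|\theta(b)/m_s$ to each asset at its endpoint, where $b$ is the label it reads from that asset. The return of an asset is the total it is paid.

Given $u$, all other choices can be generated by one uniform draw from a set of bounded size, the same for all $u$. We list one scenario for each $u$ and each element of this set. The scenarios are then equally likely, with $N=O(|U|)$ and $n=O(|V|)$.

For any $x\ge0$, define the *load*
$$h(t)=|V|\sum_\ell x_{t,\ell}.$$
Its mean over $V$ is the total weight of $x$. For a probe $(e=uv,t)$, define $\nu\in\mathbb R_+^{\Sigma_U}$ by
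$$\nu(b)=|V|\sum_{\ell:\ \varphi_e(\ell(v))=b}x_{t,\ell},$$
so that $\|\nu\|_1=h(t)$. If $\bar\nu$ is the average of these vectors over the first $m_s$ probes, then
$$W(x)=\sum_{b\in\Sigma_U}\bar\nu(b)\,\theta(b).\tag{8}$$

### 4.2 Analysis of the Instances

We first treat weights whose load is small relative to the scale.

**Lemma 7.** *Suppose the label cover instance has value at most $\delta$. Fix $s$, and let $x\ge0$ have total weight $\lambda\le1$ and load at most $\tau_s$ everywhere. Then*
$$\mathbb E\big[(W(x)-\lambda Z)^2\mid s\big]\le 4/S.$$

*Proof.* Write $\tau=\tau_s$ and $m=m_s$, and condition on $s$ throughout. By (8),
$$W(x)-\lambda Z=\sum_b\bar\nu(b)\big(\theta(b)-z_i\big)+z_i\big(\|\bar\nu\|_1-\lambda\big).$$
Given $u$, the probes and $i$, the variables $\theta(b)-z_i$ are independent with mean zero and variance at most 1. Also $0\le z_i\le1$. Therefore
$$\mathbb E(W(x)-\lambda Z)^2\le\mathbb E\|\bar\nu\|_2^2+\mathbb E(\|\bar\nu\|_1-\lambda)^2.$$

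For a single probe, let $\mu_u=\mathbb E[\nu\mid u]$. Its endpoint is uniform, so
$$\mathbb E\|\nu\|_2^2\le\mathbb E\|\nu\|_1^2=\mathbb E\,h(t)^2\le\tau.$$
The probes are independent given $u$, and $\|\cdot\|_1$ is linear on nonnegative vectors. Splitting each second moment into its conditional mean and variance gives
$$\mathbb E(W(x)-\lambda Z)^2\le\frac{2\tau}{m}+\mathbb E(\|\mu_u\|_1-\lambda)^2+\mathbb E\|\mu_u\|_2^2.\tag{9}$$

To bound the last two terms, define for $v\in V$ and $a\in\Sigma_V$
$$\kappa_v(a)=|V|\sum_{t\in\Gamma(v)}H_{vt}\sum_{\ell:\ \ell(v)=a}x_{t,\ell}.$$
Then
$$\sum_a\kappa_v(a)=(Hh)(v)\le\tau,\qquad \mu_u(b)=\operatorname*{avg}_{e=uv}\ \sum_{a:\ \varphi_e(a)=b}\kappa_v(a),\tag{10}$$
where the average is over the edges at $u$. In particular, $\|\mu_u\|_1$ is the average of $(Hh)(v)$ over these edges. The mean of $Hh$ is $\lambda$, so Jensen's inequality and Lemma 3 give
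$$\mathbb E(\|\mu_u\|_1-\lambda)^2\le\operatorname{Var}(Hh)\le\delta\operatorname{Var}(h)\le\delta\tau.$$

Next, give each $u$ a label maximizing $\mu_u$. Give each $v$ a random label which equals $a$ with probability at least $\kappa_v(a)/\tau$; this is possible by (10). Again by (10), the expected fraction of satisfied edges is at least $\mathbb E\|\mu_u\|_\infty/\tau$. This fraction is at most $\delta$. Since $\|\mu_u\|_1\le\tau$, it follows that
$$\mathbb E\|\mu_u\|_2^2\le\tau\,\mathbb E\|\mu_u\|_\infty\le\delta\tau^2.$$
Substituting both bounds into (9) and using (7) proves the lemma. ∎

*Proof of Theorem 6.* (a) Take a labeling that satisfies every edge. For each $t$, put weight $1/|V|$ on the asset $(t,\ell)$ whose map $\ell$ agrees with this labeling. Every probe from $u$ reads the label $b$ of $u$ from the asset held at its endpoint. Hence $W(x)=\theta(b)$, which equals $y_k$ with probability $\sum_ir_i\pi_{ik}=q_k$.

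(b) Let $x$ be a portfolio, so that its load has mean 1. At scale $s$, write $x=x'_s+x''_s+x'''_s$ by splitting the assets according to whether
$$h(t)\le\tau_s,\qquad \tau_s<h(t)\le\tau_{s+1},\qquad\text{or}\qquad h(t)>\tau_{s+1}.$$

The first part has total weight at most 1, and $Z\ge0$. Lemma 7 and Markov's inequality give
$$\mathbb P\{W(x'_s)>Z+\varepsilon/2\}\le\frac{16}{S\varepsilon^2}.$$

By (8) and $\theta\le1$, the conditional mean of $W(x''_s)$ given $s$ is at most the total weight of $x''_s$. The vectors $x''_1,\dots,x''_S$ have disjoint supports, so their weights sum to at most 1. Averaging over $s$ gives $\mathbb E\,W(x''_s)\le1/S$, and hence
$$\mathbb P\{W(x''_s)>\varepsilon/2\}\le\frac2{S\varepsilon}.$$

At most a fraction $1/\tau_{s+1}$ of the vertices have load above $\tau_{s+1}$. A union bound over the $m_s$ probes, together with (7), gives
$$\mathbb P\{W(x'''_s)>0\}\le\frac1S.$$

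Outside these three events, $W(x)\le Z+\varepsilon$. Their probabilities sum to at most $19/(S\varepsilon^2)\le\varepsilon$.

(c) Since $q_D>0$, some row of $\pi$ has $\pi_{iD}>0$. Thus, for each $t$, there is a scenario in which all probes end at $t$ and $\theta\equiv1$. In this scenario $W(x)=h(t)$. The hypothesis therefore gives $h\le1/\varepsilon\le\tau_1$. Lemma 7 now applies to $x$ at every scale with $\lambda=1$, so
$$\mathbb P\{|W(x)-Z|>\varepsilon\}\le\frac4{S\varepsilon^2}\le\varepsilon.\qquad∎$$

### 4.3 The Main Theorem

An *acceptance set* is a set $\mathcal A$ of distributions on $\mathbb R$ which is closed under weak convergence and is monotone: $W\in\mathcal A$ and $W'\succeq_{(1)}W$ imply $W'\in\mathcal A$. Here $W\in\mathcal A$ means that the distribution of $W$ belongs to $\mathcal A$. For fixed $Y$ and $\mathcal A$, consider the following problem.

> **FIND$(Y,\mathcal A)$.** Given a feasible instance of FSD with benchmark $Y$, find $x\in X$ with $W(x)\in\mathcal A$.

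**Theorem 8.** *Let $Y$ be a nonnegative, nonconstant benchmark, and let $\mathcal A$ be an acceptance set.*

*(a) If $\mathcal A$ contains every finitely distributed $Z\succeq_{(2)}Y$, then any feasible solution of the relaxation solves FIND$(Y,\mathcal A)$. An optimal one also has objective value at least the optimal value of FSD.*

*(b) Otherwise FIND$(Y,\mathcal A)$ is hard, even on portfolio instances.*

*Proof.* Part (a) follows from Theorem 1.

For (b), take a finitely distributed $Z\succeq_{(2)}Y$ outside $\mathcal A$, with values $z_i$ and probabilities $r_i>0$. Theorem 1 gives a matrix $\pi$ satisfying (1) and (2) for $Z$. Lower each $z_i$ to $\sum_ky_k\pi_{ik}$. By monotonicity, the result is still outside $\mathcal A$.

The nonnegative matrix $(r_i\pi_{ik})$ has rational column sums $q_k$, so it is a limit of nonnegative rational matrices with the same column sums. The corresponding contractions converge weakly to $Z$. As $\mathcal A$ is closed, we may assume that $Z$ is a rational contraction.

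We claim that there is a rational $\varepsilon\in(0,1)$ such that, under any joint distribution of $W$ and $Z$,
$$W\in\mathcal A\quad\Longrightarrow\quad\mathbb P\{W>Z+\varepsilon\}>\varepsilon.\tag{11}$$
Otherwise there are pairs $(W_j,Z_j)$ with $W_j\in\mathcal A$, $Z_j$ distributed as $Z$, and $\mathbb P\{W_j>Z_j+1/j\}\le1/j$. The variables $\max\{W_j,Z_j\}$ lie in $\mathcal A$ and converge weakly to $Z$. This contradicts $Z\notin\mathcal A$.

Given a formula, construct the instance of Theorem 6 for this $\varepsilon$. Run an algorithm for FIND$(Y,\mathcal A)$ up to its time bound. Accept if it outputs a portfolio with $\mathbb P\{W(x)>Z+\varepsilon\}>\varepsilon$, a condition that can be checked directly. Satisfiable formulas are accepted by Theorem 6(a) and (11). Unsatisfiable formulas are rejected by Theorem 6(b). Since $N+n\le L^{1+o(1)}$, both parts of the definition of hardness follow. ∎

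## 5 Approximation Thresholds for FSD

### 5.1 Weaker Benchmarks

One way to approximate FSD is to settle for dominating a weaker benchmark. The set $\{W:W\succeq_{(1)}T\}$ is an acceptance set, so Lemma 4 and Theorem 8 determine when this can be done efficiently.

**Corollary 9.** *Let $Y$ and $T$ be benchmarks, with $Y$ nonnegative and nonconstant. Given a feasible instance of FSD with benchmark $Y$, finding $x\in X$ with $W(x)\succeq_{(1)}T$ takes polynomial time if (6) holds. Otherwise it is hard, even on portfolio instances.*

### 5.2 Covering and Packing

We can now show that both ratios in Theorem 5 are optimal.

**Theorem 10.** *Let $Y$ be a nonnegative, nonconstant benchmark. It is hard to approximate COV within any constant ratio $\gamma<\rho(Y)$, and PACK within any constant ratio $\gamma<\bar\rho(Y)$. This holds with $c=\mathbf 1$ and equally likely scenarios.*

*Proof.* We may take $\gamma\ge1$ rational. For COV, consider a portfolio instance in which some portfolio dominates $Y$ in the first order. The covering problem with the same scenarios and $c=\mathbf 1$ has optimal value at most 1. A $\gamma$-approximate solution $x$ has $0<\mathbf 1^\top x\le\gamma$, so the portfolio $x/\mathbf 1^\top x$ dominates $T=Y/\gamma$. Since $\gamma<\rho(Y)$, this target violates (6), and Corollary 9 applies.

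For PACK, choose $k<D$ with $\mathbb E[Y\mid Y>y_k]>\gamma y_k$, and put $\beta=\mathbb P\{Y>y_k\}$. By continuity there is a rational $\alpha\in(\beta,1)$ such that the mean $z$ of $Q_Y$ on $(1-\alpha,1]$ exceeds $\gamma y_k$. Averaging $Q_Y$ separately on this interval and on its complement gives a rational contraction. Apply Theorem 6 to it, with
$$\varepsilon<\min\{z-\gamma y_k,\ \alpha-\beta,\ 1/(\gamma y_D)\}.$$
If the formula is satisfiable, PACK has value at least 1.

Suppose it is unsatisfiable and some feasible $x$ has $\mathbf 1^\top x\ge1/\gamma$. The portfolio $x'=x/\mathbf 1^\top x$ satisfies $\gamma Y\succeq_{(1)}W(x')$. In particular, $W(x')\le1/\varepsilon$ in all scenarios. Theorem 6(c) then gives
$$\mathbb P\{W(x')>\gamma y_k\}\ge\alpha-\varepsilon>\beta,$$
which contradicts $\gamma Y\succeq_{(1)}W(x')$. A $\gamma$-approximation algorithm therefore decides satisfiability. ∎

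For example, if $Y$ is uniform on $\{1,\dots,D\}$, then $\mathbb E[Y\mid Y<k]=k/2$. The covering threshold is exactly 2 for every $D\ge2$.

Benchmarks with two values give a lower bound matching the algorithm of Xie and Ahmed [22], even for a single random inequality.

**Corollary 11.** *Fix rational numbers $\beta\in(0,1)$, $\sigma\in(1,1/\beta)$ and $1\le\gamma<\sigma/(\sigma-1)$. For finitely distributed $\xi\ge0$, consider*
$$\min\{\mathbf 1^\top x: x\ge0,\ \mathbb P\{\xi^\top x<1\}\le\beta\}.$$
*It is hard to find $x\ge0$ with violation probability at most $\sigma\beta$ and cost at most $\gamma$ times the optimal value.*

*Proof.* The problem is COV with $\mathbb P\{Y=0\}=\beta$ and $\mathbb P\{Y=1\}=1-\beta$. Let $T$ equal $0$ with probability $\sigma\beta$ and $1/\gamma$ otherwise. If some portfolio dominates $Y$, then normalizing such an $x$ gives a portfolio that dominates $T$. But
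$$M_Y(\sigma\beta)=\frac{\sigma-1}{\sigma}<\frac1\gamma,$$
so Corollary 9 applies. ∎

### 5.3 Distributional Objectives

Let $\Phi$ be a weakly continuous real function of distributions on $[0,1]$ which is nondecreasing for $\succeq_{(1)}$. On portfolio instances, consider the problem
$$\max_{x\in X}\ \Phi(\min\{W(x),1\}).\tag{12}$$
Define
$$\Delta(\Phi)=\sup\{\Phi(Y)-\Phi(Z): Z\succeq_{(2)}Y\},$$
where $Y$ and $Z$ range over finite distributions on $[0,1]$. Thus $\Delta(\Phi)=0$ exactly when $\Phi$ is risk averse, in the sense that it respects second-order dominance between such distributions.

**Theorem 12.** *Problem (12) can be solved in polynomial time with any fixed additive error greater than $\Delta(\Phi)$. Achieving any fixed nonnegative additive error less than $\Delta(\Phi)$ is hard.*

*Proof.* Let $\mathcal Y_K$ be the finite set of distributions on $[0,1]$ whose values and probabilities are multiples of $1/K$. Any distribution $W$ on $[0,1]$ can be rounded down to some $Y\in\mathcal Y_K$. On the interval $(j/K,(j+1)/K]$, set
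$$Q_Y=\lfloor KQ_W(j/K)\rfloor/K,$$
with the convention $Q_W(0)=0$. Then $W\succeq_{(1)}Y$ and $\int_0^1|Q_W-Q_Y|\le2/K$. This distance metrizes weak convergence on the compact space of distributions on $[0,1]$. Given $\varepsilon>0$, uniform continuity therefore yields a $K$ for which rounding always lowers $\Phi$ by at most $\varepsilon$.

Go through the fixed list $\mathcal Y_K$ in order of decreasing $\Phi$. Return a solution $x$ of the relaxation for the first benchmark $Y$ for which it is feasible. The relaxation is feasible for the rounding of an optimal outcome, so $\Phi(Y)$ is at least the optimal value minus $\varepsilon$. Since $Y\le1$, we have $\min\{W(x),1\}\succeq_{(2)}Y$. The error is therefore at most $\Delta(\Phi)+\varepsilon$.

Now let $0\le\Delta'<\Delta(\Phi)$, and choose $Z\succeq_{(2)}Y$ with $\Phi(Y)-\Phi(Z)>\Delta'$. Rounding $Y$ down finely enough preserves both relations and makes $Y$ a benchmark. It is nonconstant, since otherwise $Z\succeq_{(1)}Y$. Let $\mathcal A$ consist of the distributions whose truncation to $[0,1]$ has $\Phi$-value at least $\Phi(Y)-\Delta'$. This is an acceptance set which excludes $Z$. An algorithm for (12) with error $\Delta'$ solves FIND$(Y,\mathcal A)$ on portfolio instances, and Theorem 8(b) applies. ∎

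The threshold is explicit for expected utility. Let $\Phi(W)=\mathbb E\,\psi(W)$ with $\psi$ continuous and nondecreasing, and let $\hat\psi$ be the least concave majorant of $\psi$ on $[0,1]$. Then
$$\Delta(\Phi)=\max_{[0,1]}(\hat\psi-\psi).$$
Indeed, $\hat\psi$ is concave and nondecreasing, so $Z\succeq_{(2)}Y$ implies
$$\mathbb E\,\psi(Y)\le\mathbb E\,\hat\psi(Y)\le\mathbb E\,\hat\psi(Z)\le\mathbb E\,\psi(Z)+\max_{[0,1]}(\hat\psi-\psi).$$
For equality, take $Z$ constant at a maximizer $z$ of $\hat\psi-\psi$. Take $Y$ supported on at most two points, with mean $z$ and $\mathbb E\,\psi(Y)=\hat\psi(z)$.

## 6 Concluding Remarks

These are worst-case results, and the constants in the reduction are very large. Cuts and branching can still help greatly on particular instances, as the experiments in [12] show for branching. Unless P = NP, however, a polynomial amount of such work cannot improve the guarantees above.

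On the simplex, it matters that returns may grow with the instance. Suppose they lie in a fixed interval $[0,C]$. Averaging $m$ assets sampled from a portfolio $x$ reproduces $W(x)$ with mean squared error at most $C^2/m$. Enumerating the $n^m$ possible samples, as in [5], then solves (12) to any fixed accuracy. With side constraints, bounded outcomes do not remove the hardness: Theorem 6 remains valid if $X$ also requires $W(x)\le y_D$ in every scenario.

Two questions remain open. The first is the best polynomial-time ratio for bounded returns on the simplex when the benchmark's probabilities must be met exactly. The second concerns sparsity. Each scenario in our instances involves a bounded number of assets, but the bound grows as $\varepsilon$ decreases. We do not know the thresholds when this number is a small constant.

## References

[1] B. Armbruster and J. Luedtke, *Models and formulations for multivariate dominance-constrained stochastic programs*, IIE Trans., 47 (2015), pp. 1–14.

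[2] B. K. Beare, J. Seo, and Z. Zheng, *Stochastic arbitrage with market index options*, arXiv:2207.00949.

[3] M. Bellare, O. Goldreich, and M. Sudan, *Free bits, PCPs, and nonapproximability—towards tight results*, SIAM J. Comput., 27 (1998), pp. 804–915.

[4] S. Benati and R. Rizzi, *A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem*, European J. Oper. Res., 176 (2007), pp. 423–434.

[5] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng, *Mixture selection, mechanism design, and signaling*, in Proc. 56th IEEE FOCS, 2015.

[6] D. Dentcheva and A. Ruszczyński, *Optimization with stochastic dominance constraints*, SIAM J. Optim., 14 (2003), pp. 548–566.

[7] D. Dentcheva and A. Ruszczyński, *Semi-infinite probabilistic optimization: first-order stochastic dominance constraints*, Optimization, 53 (2004), pp. 583–601.

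[8] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), Article 12.

[9] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[10] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, *Scheduling to minimize average completion time: off-line and on-line approximation algorithms*, Math. Oper. Res., 22 (1997), pp. 513–544.

[11] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[12] J. Luedtke, *New formulations for optimization under stochastic dominance constraints*, SIAM J. Optim., 19 (2008), pp. 1433–1450.

[13] I. Meilijson and A. Nádas, *Convex majorization with an application to the length of critical paths*, J. Appl. Probab., 16 (1979), pp. 671–677.

[14] D. Moshkovitz, *Parallel repetition from fortification*, in Proc. 55th IEEE FOCS, 2014.

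[15] D. Moshkovitz, *The projection games conjecture and the NP-hardness of ln n-approximating set-cover*, Theory Comput., 11 (2015), pp. 221–235.

[16] D. Moshkovitz and R. Raz, *Two-query PCP with subconstant error*, J. ACM, 57 (2010), Article 29.

[17] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM J. Optim., 17 (2006), pp. 969–996.

[18] N. Noyan, G. Rudolf, and A. Ruszczyński, *Relaxations of linear programming problems with first order stochastic dominance constraints*, Oper. Res. Lett., 34 (2006), pp. 653–659.

[19] N. Noyan and A. Ruszczyński, *Valid inequalities and restrictions for stochastic programming problems with first order stochastic dominance constraints*, Math. Program., 114 (2008), pp. 249–275.

[20] F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey, *Covering linear programming with violations*, INFORMS J. Comput., 26 (2014), pp. 531–546.

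[21] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[22] W. Xie and S. Ahmed, *Bicriteria approximation of chance-constrained covering problems*, Oper. Res., 68 (2020), pp. 516–533.
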